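# What the Reader Misses When Nobody Name-Drops

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Arini, Veda, Shahaf and Guestrin summarize the blogosphere by choosing $k$ posts that maximize a probabilistic coverage function. To keep "name-dropping" posts from winning, they give every post the same limited amount of coverage to hand out. We ask whether this modeling rule also makes the problem easier, and we measure a selection by the weight it *misses*. For this measure greedy selection can be exponentially bad, and unrestricted instances admit no finite approximation ratio. We show that if each post has total strength at most $L$ on a logarithmic scale, then, unless P = NP, the approximation threshold is exactly

$$S(L)=\frac{1-e^{-L}}{L}\exp\Big(\frac{L}{1-e^{-L}}-1\Big).$$

The lower bound comes from a general reduction that turns a finite obstacle to rounding into NP-hardness. It also shows that the error bound of Beck–Fiala rounding is NP-hard to improve, even for systems with an exact solution. When posts draw $\ell$ features and cover none with probability above $1/2$, the threshold is $e^{\Theta(\sqrt{\ell})}$. Finally, for the covered weight with topic features, we raise the guarantee from $1-1/e$ to $3/4$.

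**Keywords:** Probabilistic coverage, Rounding, Hardness of approximation

## 1 Introduction

"What did I miss?" is the natural question for a reader who has just finished a digest of the day's news. The usual guarantee for such digests says little about it. Suppose the best $k$ posts cover 99% of the day's stories. Greedy selection promises a $1-1/e$ fraction of that (Nemhauser et al., 1978), so the reader may miss 37 times more than necessary.

For ordinary set coverage this is unavoidable, since deciding whether anything must be missed is the set cover problem. The model of El-Arini et al. (2009) has more structure. They noticed that set coverage favors posts that mention everything, such as a band's list of tour cities. Their remedy was to treat a post as a probability distribution over features, and to let it cover only $\ell$ features drawn from that distribution. Their guarantee for selecting posts uses submodularity alone and takes no advantage of this rule.

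Our goal is to find out what the rule is worth computationally. After taking logarithms, the missed weight is a convex function of linear loads, and a limit on name-dropping bounds the column sums of the load matrix. This is the setting of the rounding theorem of Beck and Fiala (1981), and we use it to obtain a constant approximation ratio. More surprisingly, this constant is optimal for every value of the limit.

Our results are as follows:

- We determine the exact approximation threshold $S(L)$ for the missed weight (Theorem 2.3).
- We give a reduction from rounding gaps to NP-hardness (Theorem 3.2), and deduce that Beck–Fiala rounding is optimal among efficient algorithms (Corollary 3.4).
- We show that the threshold is $e^{\Theta(\sqrt\ell)}$ when no covering probability exceeds $1/2$ (Theorem 4.1).
- We give a $3/4$-approximation for the covered weight with topic features, where greedy selection achieves only $1-1/e$ (Theorem 5.1).

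## 2 Missed Weight

### 2.1 Posts and Their Reach

There are $n$ posts, a budget $k\le n$, and features $i$ with weights $w_i>0$. Post $j$ covers feature $i$ with probability $cover_j(i)$. A set of posts $\mathcal A$, which we call a *slate*, has *missed weight* and *covered weight*

$$M(\mathcal A)=\sum_i w_i\prod_{j\in\mathcal A}(1-cover_j(i)),\qquad F(\mathcal A)=\sum_i w_i-M(\mathcal A).$$

The function $F$ is the objective of El-Arini et al. We write $OPT$ for the minimum of $M$ over slates of $k$ posts.

**Definition 2.1** ($\ell$-draw instance)**.** *An instance is $\ell$-draw if $cover_j(i)=1-(1-P_{ij})^\ell$, where $P_{ij}\ge0$ and $\sum_iP_{ij}\le1$ for each post $j$.*

We allow an inequality because features of weight zero have been deleted. El-Arini et al. use $\ell=1$ for topics, and $\ell\approx16$ for named entities and noun phrases.

**Definition 2.2** (Reach)**.** *The strength of post $j$ on feature $i$ is $a_{ij}=-\ln(1-cover_j(i))$. The reach of an instance is $\max_j\sum_i a_{ij}$.*

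Reach expresses the rule against name-dropping on a logarithmic scale. Since $a_{ij}=-\ell\ln(1-P_{ij})\ge\ell P_{ij}$, every instance of reach at most $\ell$ is $\ell$-draw. Conversely, an $\ell$-draw instance with all $P_{ij}\le1/2$ has reach at most $2\ell$. If the number of draws is Poisson with mean $\ell$, then $a_{ij}=\ell P_{ij}$, and the two notions coincide.

We identify a slate with its indicator vector and write $|x|=\sum_jx_j$. The *load* of feature $i$ is $a_i\cdot x=\sum_ja_{ij}x_j$. Thus

$$M(x)=\sum_iw_ie^{-a_i\cdot x},$$

which extends to a convex function on $[0,1]^n$.

### 2.2 Missing Less

Two standard approaches fail, even when the reach is small.

- *Greedy selection.* Take two features of unit weight, an even $k$, and $k$ copies of each of three posts with covering probabilities $(0.8,0)$, $(0,0.8)$ and $(0.5,0.5)$. While the features are equally covered, the third post has the strictly largest gain, so greedy takes it $k$ times. It misses $2(0.25)^{k/2}$. An even mix of the first two posts misses $2(0.2)^{k/2}$, which is exponentially less.
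- *Independent rounding.* We could minimize $M(x)$ and keep each post independently with probability $x_j$. But with $2k$ identical posts of strength $a$ on one feature and $x_j=1/2$, this inflates the missed weight by a factor $\cosh(a/2)^{2k}$ in expectation.

Some loss is already visible with a single post. If a post of strength $\tau$ has $x_j=\theta$, then rounding it inflates the missed weight by

$$R(\tau,\theta)=e^{\theta\tau}(1-\theta+\theta e^{-\tau}).$$

The maximum over $\theta\in[0,1]$ is attained at $\theta=1/(1-e^{-\tau})-1/\tau$ and equals

$$S(\tau)=\frac{1-e^{-\tau}}{\tau}\exp\Big(\frac{\tau}{1-e^{-\tau}}-1\Big).$$

This is the ratio of Specht (1960) between arithmetic and geometric means, evaluated at $e^\tau$. Our main result is that this one-post loss is the threshold for the whole problem.

**Theorem 2.3.** *Fix $L,\epsilon>0$, and consider instances of reach at most $L$.*

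*(a) A deterministic polynomial-time algorithm finds $k$ posts with missed weight at most $(S(L)+\epsilon)\,OPT$.*

*(b) Approximating $OPT$ within a factor $S(L)-\epsilon$ is NP-hard, even on 1-draw instances.*

For example, $S(1)\approx1.131$ and $S(2)\approx1.607$. With a Poisson number of draws of mean $\ell$, the threshold is exactly $S(\ell)$.

### 2.3 Rounding a Fractional Slate

We round a point $x^0\in[0,1]^n$ by a Beck–Fiala walk. At the current point $x$, a post is *floating* if $0<x_j<1$. Let $f$ be the number of floating posts, and let $t_i$ be their total strength on feature $i$. Since $\sum_it_i\le fL$, for $f\ge1$ and any $\tau>0$ we have

$$\#\{i:t_i>\tau\}<fL/\tau.\tag{1}$$

A *step* picks a nonzero direction $g$ supported on the floating posts, and moves along $g$ or $-g$ until another coordinate reaches 0 or 1. A *random step* chooses between these two endpoints so that the expected move is zero. A step *holds* feature $i$ if $a_i\cdot g=0$. After at most $n$ steps, we arrive at a slate.

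To track the missed weight, fix a threshold $\tau$ and give each feature an estimate, initially $\Phi_i=S(\tau)e^{-a_i\cdot x^0}$. As soon as $t_i\le\tau$, possibly at the start, we *release* feature $i$. All its later loads lie in $[b,b+\tau]$, where $b$ is the load from the posts already at 1. From then on, $\Phi_i$ is the chord of $e^{-z}$ over this interval, evaluated at the current load. At $z=b+\theta\tau$ the chord equals $R(\tau,\theta)e^{-z}$, which lies between $e^{-z}$ and $S(\tau)e^{-z}$. The estimate therefore has three properties:

- **(P1)** If $i$ was held in all earlier steps, releasing it does not increase $\Phi_i$.
- **(P2)** During a step, $\Phi_i$ is an affine function of $x$.
- **(P3)** After release, $\Phi_i\ge e^{-a_i\cdot x}$.

**Claim 2.4.** *Let $|x^0|=k$. In polynomial time we can sample a slate $y$ with $\mathbb Ey=x^0$ and*

$$\mathbb E\,e^{-a_i\cdot y}\le S(L)\,e^{-a_i\cdot x^0}\quad\text{for every feature }i.$$

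*With $S(2L)$ in place of $S(L)$, we can also ensure $|y|=k$.*

*Proof.* Set $\tau=L$ and take random steps that hold all unreleased features. By Eq. 1, this imposes fewer than $f$ homogeneous equations on $f$ unknowns, so a direction exists. By (P1) and (P2), $\mathbb E\Phi_i$ never increases. At the end every feature has been released, and (P3) gives the bound.

For the second statement, set $\tau=2L$ and add the equation $\sum_jg_j=0$. Since $|x|$ is an integer, $f\ne1$. For $f\ge2$ there are fewer than $f/2+1\le f$ equations. $\square$

Intuitively, a feature suffers no rounding error until its undecided strength is that of a single post. The walk never looks at the weights, so the bound holds at once for every personalized reweighting of the features.

Applied to the minimizer of $M(x)$ subject to $|x|=k$, Claim 2.4 gives the ratio $S(L)$ with $k$ posts on average. Appendix A meets the budget exactly and removes the randomness, which proves Theorem 2.3(a).

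## 3 Hardness

A gap for one relaxation does not rule out better algorithms. In this section we place many copies of a rounding obstacle on top of a background of weak posts. If an underlying constraint problem is satisfiable, the background can be chosen so that each copy has an integral amount left to supply. Otherwise almost every copy is left with a fractional amount, and has to round.

### 3.1 Gadgets

**Definition 3.1** (Gadget)**.** *A gadget is a nonnegative $d\times s$ matrix $G$ with rows $G_i$, together with a rational $\theta\in(0,1)$. Its gap $\Gamma$ is the minimum of $\mathbb E\,\Psi(Y)$ over random vectors $Y\in\{0,1\}^s$ with $\mathbb E|Y|\le\theta s$, where*

$$\Psi(y)=\frac1d\sum_{i=1}^de^{-G_i\cdot(y-\theta\mathbf 1)}.$$

**Theorem 3.2.** *For every gadget and every $\epsilon>0$, it is NP-hard to distinguish $OPT\le1+\epsilon$ from $OPT\ge\Gamma-\epsilon$. This holds on instances where each post either has total strength at most $\epsilon$, or touches at most $d$ features with strengths bounded by a column of $G$.*

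We reduce from Label Cover. An instance is a biregular bipartite graph with sides $V$ and $U$, label sets $\Sigma$ for $V$ and $\Lambda$ for $U$, and a map $\rho_{vu}:\Sigma\to\Lambda$ on each edge. An edge is satisfied if $\rho_{vu}$ sends the label of $v$ to the label of $u$. The *value* is the largest fraction of edges that a labeling satisfies. For every $\delta>0$, it is NP-hard to distinguish value 1 from value at most $\delta$, with degrees and label sets bounded in terms of $\delta$ (Arora et al., 1998; Raz, 1998; Feige, 1998).

### 3.2 Turning a Gap into Hardness

*Proof of Theorem 3.2.* Set $\gamma=\epsilon/2$. Let $\eta>0$ be a rational that is sufficiently small in terms of the gadget and $\epsilon$, and take $\delta=\eta^2$. Constants hidden in $O(\eta)$ depend only on the gadget. Let $D$ be the degree on the side $U$.

A *pattern* is a map $\chi:\Lambda\to\{0,1\}^s$. Since $\theta$ is rational, there is a finite multiset $X$ of patterns such that the bits of a uniform $\chi\in X$ are independent, each with mean $1-\theta$. Put $Q=|U||X|$ and $q=Q/|V|$. By repeating $X$ a bounded number of times, we may assume $q\ge\eta^{-3}$. Let $m=\lceil q/\eta\rceil$. The instance has three parts.

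- *Blocks.* Each of the $Q$ pairs $(u,\chi)\in U\times X$ has $s$ posts and $d$ features of its own, with strength matrix $G$. Its feature $i$ has weight $e^{G_i\cdot\mathbf 1}/(dQ)$.
- *Anchors.* Each $v\in V$ has one feature, of weight $\eta e^{\gamma m}/|V|$.
- *Label posts.* Each pair $(v,\alpha)\in V\times\Sigma$ has $m$ identical posts. Each has strength $\gamma$ on the anchor of $v$. In every block $(u,\chi)$ with $u$ adjacent to $v$, it has strength $G_i\cdot\chi(\rho_{vu}(\alpha))/(Dm)$ on feature $i$.

The budget is $k=m|V|+\theta sQ$, an integer because $\theta|X|$ is one. A label post touches at most $Dq$ blocks, so its total strength is at most $\gamma+O(\eta)\le\epsilon$.

**Value 1.** Fix a satisfying labeling, with label $\beta_u$ at $u$. For each $v$, take the $m$ posts of its label. Together they put load $G_i\cdot\chi(\beta_u)$ on feature $i$ of block $(u,\chi)$. From that block, take the posts indicated by $\mathbf 1-\chi(\beta_u)$. This uses $\theta s$ posts per block on average, so the slate has exactly $k$ posts. Each block feature has load $G_i\cdot\mathbf 1$ and each anchor has load $\gamma m$. Hence $M=1+\eta$.

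**Value at most $\eta^2$.** Given a slate, let $n_v$ be its number of label posts at $v$. For a uniformly random block, let $Y\in\{0,1\}^s$ indicate which of the block's posts are in the slate.

**Claim 3.3.** *Suppose the value is at most $\eta^2$, the slate has at most $k+\eta Q$ posts, and $\mathbb E_v(m-n_v)_+\le\eta q$. Then $\mathbb E|Y|\le\theta s+2\eta$. Moreover, there is a vector $\xi\ge0$, depending on the block, such that every coordinate of $\xi$ has mean at most $(s+3)\eta$, and feature $i$ of the block has load at most*

$$G_i\cdot\big(Y+(1-\theta)\mathbf 1+\xi\big).$$

*Proof.* The slate has at least $m|V|-\eta Q$ label posts, and hence at most $(\theta s+2\eta)Q$ block posts. This is the first assertion. The bound on its size also gives $\mathbb E_v(n_v-m)\le(\theta s+\eta)q$, so

$$\mathbb E_v(n_v-m)_+\le(\theta s+2\eta)q\le(s+2)\eta m.\tag{2}$$

At each $v$, remove or add label posts until exactly $m$ remain, and let $\mu_v$ be the distribution of their labels. Let $\nu_u$ be the distribution of $\rho_{vu}(\alpha)$, where $v$ is a uniform neighbor of $u$ and $\alpha\sim\mu_v$. Label each $v$ at random from $\mu_v$, and give each $u$ its most likely label under $\nu_u$. In expectation this satisfies a fraction $\mathbb E_u\max_\beta\nu_u(\beta)$ of the edges, so this quantity is at most $\eta^2$.

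The adjusted label posts put load $G_i\cdot z$ on feature $i$ of block $(u,\chi)$, where $z=\sum_\beta\nu_u(\beta)\chi(\beta)$. Given $u$, each coordinate $z_c$ has mean $1-\theta$ and variance at most $\sum_\beta\nu_u(\beta)^2\le\max_\beta\nu_u(\beta)$. By Cauchy–Schwarz, $\mathbb E|z_c-(1-\theta)|\le\eta$.

The added posts only raised the load. The removed posts had contributed at most $(G_i\cdot\mathbf 1)\,\mathbb E_{v\sim u}(n_v-m)_+/m$, where $v\sim u$ denotes a uniform neighbor. We may therefore take

$$\xi_c=|z_c-(1-\theta)|+\mathbb E_{v\sim u}(n_v-m)_+/m.$$

Biregularity and Eq. 2 bound its mean. $\square$

Now consider a slate of $k$ posts with $M<\Gamma$. The anchors give $\eta\,\mathbb E_ve^{\gamma(m-n_v)}\le\Gamma$. Since $z_+\le e^z$, for $\eta\le\gamma/\Gamma$ we obtain

$$\mathbb E_v(m-n_v)_+\le\frac{\Gamma}{\gamma\eta}\le\eta^{-2}\le\eta q.$$

So Claim 3.3 applies. Using $e^{-z}\ge1-z$, the block features give

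$$M\ \ge\ \mathbb E\,\frac1d\sum_ie^{-G_i\cdot(Y-\theta\mathbf 1)}e^{-G_i\cdot\xi}\ \ge\ \mathbb E\,\Psi(Y)-O(\eta).$$

Replacing $Y$ by the zero vector with probability $2\eta/(\theta s)$ makes $\mathbb E|Y|\le\theta s$, and changes $\mathbb E\,\Psi(Y)$ by $O(\eta)$. Thus $M\ge\Gamma-O(\eta)$.

It remains to make the input rational. Each feature is touched by boundedly many posts. The strengths, and the weights multiplied by $Q$, come from a fixed finite set. Rounding the covering probabilities and weights down to close enough rationals therefore changes every value of $M$ by a factor $1\pm\eta$. $\square$

### 3.3 Using a Single Post

*Proof of Theorem 2.3(b).* The $1\times1$ gadget $G=(L)$ has gap $R(L,\theta)$, which is arbitrarily close to $S(L)$ for a suitable rational $\theta$. Apply Theorem 3.2 with a small enough error parameter, at most $\min\{1,L\}$. The instances have reach at most $L$. They are 1-draw, because a block post touches one feature and a label post has $\sum_icover_j(i)\le\sum_ia_{ij}\le1$. $\square$

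As an application, consider 1-draw instances in which no post is more than a $1-\delta$ fraction about one topic, where $\delta\le1/2$. Since $-\ln(1-p)$ is convex, the reach is largest for a post with probabilities $(1-\delta,\delta)$. The threshold therefore lies between $S(\ln\frac1\delta)$ and $S(\ln\frac1{\delta(1-\delta)})$. For $\delta=0.1$, it is between 1.85 and 1.97. As $\delta\to0$, it is $(1+o(1))/(e\delta\ln\frac1\delta)$, so some such cap is necessary.

The same gadget answers a question about rounding itself. Let $A$ be a nonnegative matrix with column sums at most 1. If $Ax=b$ has a solution in $[0,1]^n$, the Beck–Fiala walk finds $y\in\{0,1\}^n$ with $\|Ay-b\|_\infty\le1$. A promise that an exact 0/1 solution exists does not help.

**Corollary 3.4.** *For every $\epsilon>0$, given such a matrix $A$ and a vector $b$, it is NP-hard to distinguish whether some $y\in\{0,1\}^n$ has $Ay=b$, or every such $y$ has $\|Ay-b\|_\infty>1-\epsilon$.*

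*Proof.* Take the strength matrix built above for $G=(1)$ and $\gamma=1/2$, before the final rounding; it is already rational. Append a row with all entries $\eta$. Let $b$ be 1 on block features, $\gamma m$ on anchors, and $\eta k$ on the new row. If the value is 1, the slate constructed above solves $Ay=b$.

Suppose the value is at most $\eta^2$ and $\|Ay-b\|_\infty\le1$. Then $|y|\le k+1/\eta\le k+\eta Q$, and $m-n_v\le2\le\eta q$ for all $v$. By Claim 3.3, $\Pr[Y=0]\ge1-\theta-2\eta$ and $\mathbb E\xi\le4\eta$. So some block has $Y=0$ and $\xi\le4\eta/(1-\theta-2\eta)$. Its load falls short of 1 by at least $\theta-\xi$. Divide $A$ and $b$ by $1+\eta$ to restore the column sums. Taking $\theta$ close to 1, and then $\eta$ small, completes the proof. $\square$

## 4 Many Features per Post

The threshold $S(L)$ is exponential in $L$ because a post may spend all its strength on one feature. If posts must spread their coverage, the exponent drops to a square root.

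**Theorem 4.1.** *There are constants $c,C>0$ with the following property. For every $\ell$, on $\ell$-draw instances with all $cover_j(i)\le1/2$, the missed weight can be approximated within $e^{C\sqrt\ell}$ in polynomial time, and approximating it within $e^{c\sqrt\ell}$ is NP-hard.*

The algorithm is a short consequence of the recent solution of the Komlós problem. Guo, Fang and Lu (2026, Theorem 1.1) give a deterministic algorithm that, for vectors of Euclidean norm at most 1, finds a signed sum with all coordinates at most $K=8272$ in absolute value. It takes polynomial time in the unit-cost real-RAM model, and we use that model for the upper bound.

*Proof.* The reach is at most $2\ell$ and every strength is at most $\ln2$. So each column of strengths has Euclidean norm at most $\sigma=\sqrt{2\ell\ln2}$. Minimize $M(x)$ within a factor 2 subject to $|x|\le k$, and truncate each $x_j$ to $\lceil\log_2n\rceil$ binary digits. This lowers each load by at most $\sigma$.

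Now clear the digits from last to first, as in Lovász et al. (1986). At digit $r$, find signs for the columns in which that digit is 1, and add $\pm2^{-r}$ to those coordinates accordingly. Negating all signs if necessary, we do not increase $|x|$. Each load changes by at most $2^{-r}K\sigma$. The final slate has at most $k$ posts and misses at most $2e^{(K+1)\sigma}OPT$.

For hardness, let $s$ be a power of two with $\ell/2<s\le\ell$, and set $a=\ln2$ and $\theta=1/2$. Let $G$ have the $2s$ rows $\frac a2(\mathbf 1\pm h)$, where $h$ ranges over the rows of a Hadamard matrix of order $s$. Each column has $s$ entries equal to $a$ and the rest zero. The instances of Theorem 3.2 thus have reach at most $\ell$ and probabilities at most $1/2$. We have

$$\Psi(y)=e^{-\frac a2(|y|-s/2)}\cdot\frac1s\sum_h\cosh\Big(\frac a2\,h\cdot\big(y-\tfrac12\mathbf 1\big)\Big).$$

By orthogonality, the average of $(h\cdot(y-\frac12\mathbf 1))^2$ over $h$ is $s/4$ for every $y\in\{0,1\}^s$. Since $\cosh\sqrt z$ is convex, the second factor is at least $\cosh(a\sqrt s/4)$. By Jensen's inequality, the first factor has mean at least 1 whenever $\mathbb E|Y|\le s/2$. Hence $\Gamma\ge\cosh(a\sqrt s/4)=e^{\Omega(\sqrt\ell)}$. $\square$

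## 5 Covered Weight

We now return to maximizing $F$, in the 1-draw setting used for topic features. Greedy selection gains nothing from this restriction. Take $k$ features of unit weight, one post covering each with probability $1-\epsilon$, and $k$ copies of a post that covers every feature with probability $1/k$. Greedy takes the uniform post every time and covers $k(1-(1-1/k)^k)$, while $(1-\epsilon)k$ is possible.

We can do better by treating concentrated posts separately. Call post $j$ a *specialist* for feature $i$ if $cover_j(i)>1/2$. In a 1-draw instance, each post is a specialist for at most one feature.

**Theorem 5.1.** *If each post is a specialist for at most one feature, then a randomized polynomial-time algorithm finds $k$ posts whose expected covered weight is at least $3/4$ of the maximum.*

The algorithm solves a linear program and rounds the specialists of each feature against one another before rounding anything else. No bound on the reach is needed. The proof is in Appendix B.

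## 6 Related Work

For maximum coverage, the ratio $1-1/e$ is optimal (Feige, 1998). The closest work on soft coverage is that of Barman et al. (2021). When all nonzero covering probabilities equal $p$, they show that the threshold for the covered weight is $(1-e^{-p})/p$. This tends to $1-1/e$ as $p\to1$, whereas Theorem 5.1 allows probabilities up to 1. Their hardness result for $p=1/2$ shows that the hypothesis of Theorem 5.1 cannot yield more than $2(1-e^{-1/2})\approx0.787$. For 0/1 coverage by sets of size $r$, greedy achieves $1-(1-1/r)^r$ (Badanidiyuru et al., 2012). Our example in Section 5 shows that this does not extend to soft coverage.

The missed weight is a decreasing supermodular function. General guarantees for minimizing such functions depend on curvature (Il'ev, 2001; Sviridenko et al., 2017) or exceed the budget (Liberty & Sviridenko, 2017). The curvature bounds diverge as $k$ grows, already on the two-feature example of Section 2.2. We know of no earlier constant ratio for bounded reach.

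Our rounding tools are established ones. The walk is due to Beck and Fiala (1981), with a version for real matrices by Karp et al. (1987). Mean-preserving versions appear in Kumar et al. (2009), who apply them to convex scheduling objectives, and in Bansal (2019). The estimates $\Phi_i$ are pessimistic estimators in the sense of Raghavan (1988). Appendix B uses pipage rounding (Ageev & Sviridenko, 2004), in the order of pivotal sampling (Deville & Tillé, 1998).

On the hardness side, our patterns play the role of Feige's partition systems. Charikar et al. (2011) showed that discrepancy zero is NP-hard to distinguish from discrepancy $\Omega(\sqrt n)$. They amplify a gap with Hadamard matrices, as we do in Section 4. Li and Nikolov (2020) and Manurangsi (2021) study the hardness of computing linear discrepancy. These reductions lose constant factors, whereas Theorem 3.2 preserves the gadget's gap, as an exact threshold requires.

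## 7 Conclusions

A rule introduced to keep name-dropping posts out of a digest also changes what an efficient algorithm can guarantee. With bounded reach, the missed weight has the exact threshold $S(L)$. With topic features, the covered weight can be approximated beyond $1-1/e$.

Three limitations remain. The exponent in the running time of Theorem 2.3(a) grows very quickly as $\epsilon$ shrinks, so Claim 2.4 is the version to implement. Our hard instances use unequal weights, and we do not know the threshold when weights are uniform or equal to corpus frequencies. Finally, we do not claim that $3/4$ is optimal.

## A Meeting the Budget Exactly

We prove Theorem 2.3(a). With a threshold slightly above $L$, the walk can afford a few extra equations until only boundedly many posts float. We arrange that the features still unreleased at that point carry little weight.

Let $1/\eta$ be a large integer and $\tau=(1+\eta)L$. For $h\ge1$, define

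$$T(h)=(1+\lfloor6hL/\eta\rfloor)^h,\qquad N(h)=(1+1/\eta)(T(h)+6h).$$

**Guessing.** Let $y^*$ be an optimal slate, and rank the features by decreasing contribution $w_ie^{-a_i\cdot y^*}$. Set $h_0=1$ and $h_{r+1}=h_r+N(h_r)$. The rank intervals $(h_r,h_{r+1}]$ for $0\le r<1/\eta$ are disjoint, so one of them contributes at most $\eta\,OPT$. For this $r$, write $h=h_r$, $T=T(h)$ and $N=N(h)$, and let $H$ be the set of features of rank at most $h$. Any $N$ features outside $H$ then contribute at most $\eta\,OPT$.

The *type* of post $j$ is the vector $(\lfloor6ha_{ij}/\eta\rfloor)_{i\in H}$. There are at most $T$ types. We try every choice of $r$, of $H$, and of integer counts for the types that sum to $k$, and return the best slate found. For fixed $L$ and $\eta$ there are polynomially many choices. Consider the one that agrees with $y^*$.

**Relaxing.** Let $M_N(x)$ be the largest sum of at most $N$ terms $w_ie^{-a_i\cdot x}$ with $i\notin H$. It is convex, being a maximum of convex functions. Let $x^0$ minimize $M+e^{3L}M_N$ over the points of $[0,1]^n$ with the guessed type counts. Since $y^*$ is feasible,

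$$M(x^0)+e^{3L}M_N(x^0)\le(1+\eta e^{3L})\,OPT.\tag{3}$$

**Rounding.** Every step preserves the type counts. These are integers, so a type with a floating post has at least two. Preserving the counts therefore takes at most $\min\{T,f/2\}$ equations. The walk has three stages, and Eq. 1 shows that a direction exists in each.

1. While $f>N$, hold $H$ and all features with $t_i>\tau$. There are fewer than $T+h+f/(1+\eta)\le f$ equations.
2. While $6h<f\le N$, hold $H$ and all features with $t_i>3L$. There are fewer than $f/2+h+f/3<f$ equations.
3. While $0<f\le6h$, hold all features with $t_i>3L$. There are fewer than $f/2+f/3<f$ equations.

We keep the estimates $\Phi_i$ with threshold $\tau$ for $i\notin H$. Let $B$ be the set of these features that are unreleased when Stage 1 ends. By Eq. 1, $|B|\le N$. We never release them, so their estimates stay constant. By (P2), we can choose the sign of each step so that $\sum_{i\notin H}w_i\Phi_i$ does not increase. By (P1), releases do not increase it either.

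The final slate $y$ has $k$ posts. We bound its missed weight in three parts.

- By (P3), the released features contribute at most $S(\tau)\sum_{i\notin H}w_ie^{-a_i\cdot x^0}$.
- A feature in $B$ is held until $t_i\le3L$, so its load changes by at most $3L$. These features contribute at most $e^{3L}M_N(x^0)$.
- A feature in $H$ is held until Stage 3, when at most $6h$ posts float. Each strength on it is a number determined by the post's type, plus a remainder in $[0,\eta/(6h))$. The type counts are preserved, so its load changes by at most $\eta$.

Adding these bounds and using Eq. 3,

$$M(y)\le e^\eta\,S((1+\eta)L)\,(1+\eta e^{3L})\,OPT.$$

The factor tends to $S(L)$ as $\eta\to0$.

For finite precision, first round the strengths down to multiples of $\eta/n$, which changes $M$ by a factor at most $e^\eta$. Since $OPT\ge e^{-kL}\sum_iw_i$, solving the convex program and evaluating the chords to polynomially many bits loses only another factor $1+\eta$. $\square$

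## B Rounding Specialists First

We prove Theorem 5.1. Write $p_{ij}=cover_j(i)$ and $\psi(p)=\max\{p/2,\,p-1/4\}$.

**Relaxing.** For any numbers $p_j\in[0,1]$,

$$1-\prod_j(1-p_j)\le\frac14+\sum_j\psi(p_j).$$

Indeed, if one of them, say $p_1$, is at least $1/2$, the left side is at most $p_1+\frac12\sum_{j>1}p_j$. Otherwise all $p_j$ lie in $[0,1/2]$, where both sides are affine in each variable. It then suffices to check $p_j\in\{0,1/2\}$, where the inequality reads $1-2^{-r}\le(1+r)/4$ for an integer $r\ge0$.

The following linear program is therefore a relaxation. Maximize $\sum_iw_iz_i$ over $x\in[0,1]^n$ with $|x|=k$, subject to

$$z_i\le1,\qquad z_i\le\sum_jp_{ij}x_j,\qquad z_i\le\frac14+\sum_j\psi(p_{ij})x_j.$$

Let $(x,z)$ be an optimal solution.

**Rounding.** A *pair step* is a random step that raises one floating coordinate and lowers another by the same amount. In the first phase, independently for each feature, sort its specialists by decreasing probability. Apply pair steps to the first two floating posts in this list until at most one floats. In the second phase, apply pair steps to arbitrary floating posts. The result is a slate of exactly $k$ posts.

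Fix a feature and drop the index $i$. We show that it is covered with probability at least $3z/4$. Let $\alpha$ and $u$ be the sums of $x_j$ and of $p_jx_j$ over its specialists, and let $v$ be the sum of $p_jx_j$ over all other posts. Then

$$z\le\min\Big\{1,\ u+v,\ u+\frac{1-\alpha}4+\frac v2\Big\}.\tag{4}$$

Let $Z$ consist of the feature's specialists that are at 1 after the first phase, together with the floating one, if any, included with probability equal to its current value. Then $\Pr[j\in Z]=x_j$. Moreover, the number of posts that $Z$ takes from any prefix of the sorted list is the floor or the ceiling of that prefix's $x$-mass. This is because the steps stay inside the prefix until at most one of its posts floats. Put $\kappa=\mathbb E\prod_{j\in Z}(1-p_j)$.

A product of factors $1-p_jx_j$ is concave along every pair step, so its expectation never increases. After the first phase, the product over all posts splits into independent factors, one for each list and one for the posts in no list. The factor for our feature's specialists has mean $\kappa$, and the rest together have mean at most $e^{-v}$. The feature is thus missed with probability at most $\kappa e^{-v}$, and it remains to prove

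$$1-\kappa e^{-v}\ge\tfrac34z.\tag{5}$$

The left side is concave and nondecreasing in $v$. Against a piecewise linear bound on $z$ that is eventually constant, it suffices to check $v=0$ and the breakpoints. Write $r=1-u$.

*Case $\alpha\le1$.* Here $|Z|\le1$, so $\kappa=r\in[0,1]$. Since $\alpha\ge u$, Eq. 4 gives $z\le\min\{1,\,1-r+v,\,1-\frac34r+\frac v2\}$. The breakpoints are $v=r/2$ and $v=3r/2$.

- At $v=0$, Eq. 5 is immediate.
- At $v=3r/2$, it follows from $re^{-3r/2}\le2/(3e)<1/4$.
- At $v=r/2$, we need $re^{-r/2}\le\frac14+\frac38r$. The left side is concave on $[0,1]$. Its tangent at $r=0.8$ is $e^{-0.4}(0.32+0.6r)\le0.215+0.403r$, which is at most $\frac14+\frac38r$ on $[0,1]$.

*Case $\alpha\ge2$.* Here $|Z|\ge2$, so $\kappa\le1/4$ and Eq. 5 holds.

*Case $1<\alpha<2$.* Here $|Z|$ is 1 or 2. Let $b$ be the first specialist at which the prefix mass reaches 1, and put $q_j=p_j-1/2>0$. The set $Z$ contains at least one post no later than $b$, and at most one post before $b$. We claim that

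$$\prod_{j\in Z}(1-p_j)\le\frac14+(1-p_b)\Big(1-\sum_{j\in Z}p_j\Big).$$

If $Z=\{j\}$, then $q_j\ge q_b$, and the right side exceeds the left by $(q_j-q_b)/2+q_jq_b\ge0$. If $Z=\{j,j'\}$ with $j'$ later, then $q_{j'}\le q_b$, and the difference is $q_b(q_j+q_{j'})-q_jq_{j'}\ge0$.

Taking expectations gives $\kappa\le\frac14+(1-p_b)r$. If $r\le0$, then $\kappa\le1/4$ and we are done. Otherwise $\kappa\le(1+2r)/4$, and Eq. 4 gives $z\le\min\{1,\,1-r+v/2\}$. At $v=0$, we have $1-\kappa\ge\frac34-\frac r2\ge\frac34(1-r)$. At the breakpoint $v=2r$, we have $\kappa e^{-2r}\le1/4$.

Thus Eq. 5 holds in all cases. Multiplying by $w_i$ and summing over the features proves the theorem. $\square$
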